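# Closing the Gap in $K$ for Probably Anytime-Safe Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a probably anytime-safe combinatorial semi-bandit, an agent repeatedly picks at most $K$ of $L$ items. With probability $1-\delta$, every pick must respect a budget on the sum of the unknown item variances. Hou, Tan and Zhong (2023) proved upper and lower regret bounds that differ by a factor $K$ in the regret due to suboptimality and by $K^2$ in the regret due to safeness-checking. We close both gaps. Our algorithm, PASTrim, explores a doubtful solution by omitting a few random items from it, and it separates finding the best safe solution from verifying it. Its finite-time bound never exceeds the earlier one by more than an absolute constant factor. A lower bound on path instances matches it up to an absolute constant, for independent and for dependent items, whenever $\delta\to0$ and $\ln(1/\delta)$ is subpolynomial in the horizon.

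## 1 Introduction

Mira stocks a market stall each morning with at most $K$ of $L$ products. She wants a high income, but the total volatility of her stock must stay below a limit on every single day. One selection looks excellent, yet its volatility is so close to the limit that she cannot tell whether it is allowed. She could gather evidence by offering its two halves on alternate days, which costs half of her income. She could instead leave one or two products at home each day, which teaches her as much and costs far less. How cheap can such caution be made when there are many overlapping selections and nothing is known in advance?

This is the probably anytime-safe stochastic combinatorial semi-bandit problem of Hou, Tan and Zhong (2023), cited below as HTZ.

**Literature review.** HTZ's algorithm PASCombUCB follows Mira's first plan. Their Theorem 4.1 bounds its regret by
$$O(KG\ln T)+2\mu^\star H+2\mu^\star(L+1).\tag{1}$$
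Here $\mu^\star$ is the best safe mean, $G$ is a sum of inverse mean gaps, and $H$ measures the hardness of checking safeness. For polynomially small $\delta$, their lower bound on a path instance is of order $\sum_i\ln T/\Delta_i+\mu^\star H/K^2$. They leave the gap open, and we know of no later improvement of (1).

Without constraints, Kveton et al. (2015) showed that the factor $K$ is necessary for dependent items. For independent items it was reduced by Combes et al. (2015) and, to $\ln^2K$, by Degenne and Perchet (2016). We use confidence radii of their type. Cuvelier et al. (2021) and Wagenmaker et al. (2021) plan exploration by optimization. A gain in the first term of (1) is therefore expected, but these methods do not keep every action safe.

Guessing at low confidence and then verifying is an idea from pure exploration (Karnin, 2016; Chen et al., 2017). Safe exploration through small modifications of an action appears in conservative interleaving (Katariya et al., 2019) and in the rescaled actions of safe linear bandits (Hutchinson et al., 2024). Recent work treats other notions of safety: cumulative protection against a baseline (Hu et al., 2026), realized costs of continuous actions (Dragazis and Pacchiano, 2026), and step-wise constraints that may be violated during learning (Zuo et al., 2026).

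**Main Contributions.** Let $\chi=1$ for independent items and $\chi=K$ for arbitrary dependence. Intermediate values are also covered.

First, we show that exploring a borderline solution safely costs order $\kappa=\min\{\max_i\mu_i,\mu^\star/q\}$ per step instead of $\mu^\star$. Here $q\ge4$ is the number of items that are known in advance to fit in the budget. In particular, $\kappa=O(\mu^\star/K)$ if $q=\Omega(K)$ or if $\max_i\mu_i=O(\mu^\star/K)$.

Second, we prove a finite-time bound for every downward-closed family (Theorem 4.1). For small gaps and polynomially small $\delta$, its leading terms compare as follows. No factor $\ln K$ is hidden.

| | Suboptimality | Safeness-checking |
|---|---|---|
| HTZ, upper bound | $KG\ln T$ | $\mu^\star H$ |
| Theorem 4.1 | $\chi G\ln T$ | $\chi\kappa H/K$ |
| Theorem 4.1 with $\chi=1$, $\kappa=O(\mu^\star/K)$ | $G\ln T$ | $\mu^\star H/K^2$ |
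| HTZ, lower bound | $\sum_i\ln T/\Delta_i$ | $\mu^\star H/K^2$ |

Third, we prove a lower bound that matches Theorem 4.1 up to an absolute constant, including its dependence on $\chi$ and $\delta$ (Theorem 4.3). Lastly, we give a problem-independent bound for the same algorithm (Theorem 5.1).

## 2 Problem Setup

The items form the set $E=[L]$. The *solutions* form a downward-closed family $\mathcal A_K$ of sets of size at most $K$, where $2\le K\le L$. It contains all singletons. Return vectors $W(t)\in[0,1]^L$ are i.i.d. over time. At step $t$ the agent plays $S_t\in\mathcal A_K$ and observes $W_i(t)$ for $i\in S_t$.

Item $i$ has unknown mean $\mu_i$ and unknown variance $v_i\le\sigma^2$. Write $\mu_S=\sum_{i\in S}\mu_i$ and $v_S=\sum_{i\in S}v_i$. The agent knows $\sigma^2$ and a budget $B>\sigma^2$, which HTZ denote by $\bar\sigma^2$. A solution is *safe* if $v_S<B$.

As in HTZ, we assume that $v_S\ne B$ for all $S$, and that the safe solution $S^\star$ of largest mean $\mu^\star$ is unique. Put
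$$\Delta_S=\mu^\star-\mu_S,\qquad \Delta^{\rm v}_S=|v_S-B|,\qquad q=\lfloor B/\sigma^2\rfloor,\qquad Q=\lceil K/q\rceil.$$
Solutions with at most $q$ items are always safe.

The agent also knows an integer $\chi\le K$ such that every solution can be partitioned into at most $\chi$ groups of mutually independent items (compare Janson, 2004). The choice $\chi=K$ is always valid.

Given $T$ and $\delta\in(0,1)$, a policy is *$\delta$-safe* if $S_1,\dots,S_T$ are all safe with probability at least $1-\delta$. Its regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(\mu^\star-\mu_{S_t})^+.$$
HTZ omit the positive part, so our upper bounds also hold for their regret. App. E discusses the lower bound.

**Definition 2.1.** A sequence of policies is *$\{\delta_T\}$-consistent* if, on every instance with the given $E,\mathcal A_K,B,\sigma^2,\chi$, it is $\delta_T$-safe for all $T$ (even if the optimum is not unique) and has regret $o(T^c)$ for all $c>0$ (when the optimum is unique).

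We write $x\lesssim y$ for $x\le Cy$, where $C$ denotes an absolute constant that may change between occurrences.

## 3 Our Algorithm: PASTrim

**Statistics.** The algorithm works in phases, and phase $p$ has a *target* $A_p\in\mathcal A_K$. To *sample* a target $A$, it covers $A$ by subsets using Algorithm 2 and plays each subset twice. For each $i\in A$ it takes the two returns $W_i,W_i'$ from the first subset containing $i$. It records $(W_i+W_i')/2$ and $(W_i-W_i')^2/2$, whose means are $\mu_i$ and $v_i$.

Let $N_i$ be the number of earlier phases whose target contained $i$. Let $\hat\mu_i$ and $\hat v_i$ be the averages of the two records, with $\hat v_i$ clipped above at $\sigma^2$. Extend both additively to sets. Put $J=\lceil\log_2T\rceil$, $\zeta=\ln(6L(J+1))$, and
$$w_S=\sum_{i\in S}\frac1{N_i},\qquad s_S=\sum_{i\in S}\frac1{\sqrt{N_i}},\qquad r_S(z)=\min\Big\{\sqrt{(\chi z+K\zeta)w_S},\ \sqrt{z+\zeta}\,s_S\Big\}.$$
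Three confidence levels are used.

- *Safety.* Let $\beta_S=r_S(\ln(1/\delta))$. We call $S$ *certified* if $|S|\le q$ or $\hat v_S+\beta_S\le B$.
- *Search.* In phase $p$, let $z_p=\ln(p^7\ln T)$ and $\rho_S=\sqrt{z_p+\zeta}\,s_S$.
- *Verification.* Let $\ell=\chi\ln T+K\zeta$.

For a candidate $A$, let $\mathcal C(A)=\{A\}\cup\{S\in\mathcal A_K:S\not\subseteq A\}$ and
$$\hat g^A_A=B-\hat v_A,\qquad \hat g^A_S=\max\{\hat\mu_A-\hat\mu_S,\ \hat v_S-B\}\quad(S\not\subseteq A).$$

> **Algorithm 1: PASTrim** (halts after $T$ time steps)
>
> 1. **Initialization.** Sample each singleton once.
> 2. **Search.** At the start of each phase $p$, let $A$ maximize $\hat\mu_S+3\rho_S$ subject to $\hat v_S-3\rho_S\le B$.
>    - If $\hat g_S^A>2(\rho_S+\rho_A)$ for all $S\in\mathcal C(A)$, set $\hat S=A$ and $p_0=p$, freeze $\gamma_S=\hat g^A_S$, and go to Step 3.
>    - Otherwise sample $A$ and repeat.
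> 3. **Verification.** For the *levels* $h=1/K,2/K,4/K,\dots$ not exceeding $64\ell p_0$:
>    - (a) While $w_{\hat S}>1/h$, sample $\hat S$.
>    - (b) While some $S\not\subseteq\hat S$ has $\gamma_S\le16\sqrt{\ell/h}$ and $w_{S\setminus\hat S}>1/h$, sample such an $S$.
> 4. **Decision.** If now $\hat g^{\hat S}_S>\gamma_S/4$ for all $S\in\mathcal C(\hat S)$, *accept* and sample $\hat S$ in all remaining phases. Otherwise *fall back* and run Step 2 without its test.

> **Algorithm 2: Trim-or-Split** (input $A$)
>
> 1. If $A$ is certified, return $A$. Otherwise put $e_A=\beta_A+(\hat v_A-B)^+$.
> 2. **Trim** if $q\ge4$ and $e_A\le B/8$. Lay the items of $A$ around a circle as consecutive arcs of lengths $\hat v_i$. Place two antipodal windows of length $\varepsilon=\hat v_A+\beta_A-B$ at a uniformly random rotation. Let $D_1,D_2$ be the sets of items whose arcs meet the respective windows. Return $A\setminus D_1$ and $A\setminus D_2$.
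> 3. **Split** otherwise. Scan the items, adding each to the current subset if that subset stays certified, and opening a new subset if not.

The splitting step is HTZ's Greedy-Split with our certificate. The random windows are a form of systematic sampling (Madow, 1949).

**Dynamics.** The search estimates every relevant gap to within a constant factor. It uses the loose radii $\rho_S$, but at a confidence level that depends on $T$ only through $\ln\ln T$. Verification then collects the evidence of order $\ln T$ using the sharper radii, halving the permitted uncertainty at each level. Safety rests on Algorithm 2 alone, so a wrong guess cannot endanger it.

**Illustration.** Suppose $S^\star$ consists of $K$ similar items and its variance is just below $B$. Splitting loses $\mu^\star/2$ per step until $S^\star$ is certified. Once $\varepsilon$ is below the variance of one item, trimming omits at most two items and loses about $\mu^\star/K$ per step.

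## 4 Problem-dependent Bounds

Let $g_S=\max\{\Delta_S,v_S-B\}$ for $S\ne S^\star$, let $g_{S^\star}=\Delta^{\rm v}_{S^\star}$, and let $g_{\min}=\min\{1,\min_{S\in\mathcal C(S^\star)}g_S\}>0$. Call $S$ *suboptimal* if $\Delta_S>0$. Below, an empty family contributes zero.

- Let $\Delta_i$ be the least $\Delta_S$ over safe suboptimal $S\ni i$. Over unsafe suboptimal $S\ni i$, let $\Delta_i'$ be the least $\Delta_S$ and $c_i$ the largest $(\Delta_S/g_S)^2$. Up to an absolute constant, the quantity in (1) is
$$G=\sum_{i\notin S^\star}\frac1{\Delta_i}+\sum_{i\in E}\frac{c_i}{\Delta_i'}.$$
- For $a,b>0$, let $h_i(a,b)$ be the maximum, over $S\ni i$ with $S\not\subseteq S^\star$, of
$$h_S(a,b)=\begin{cases}\min\{a/\Delta_S^2,\ b/(\Delta_S^{\rm v})^2\},&S\text{ safe},\\ a/g_S^2,&S\text{ unsafe}.\end{cases}$$
This merges HTZ's three itemwise hardness parameters. It is the precision at which $S$ is either ruled out or certified.
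- Let $\kappa=\min\{\max_i\mu_i,\ \mu^\star/q\}$ if $q\ge4$, and $\kappa=\mu^\star$ otherwise. For $d>0$, define the cost of reaching precision $h$ safely by
$$\phi_d(h)=\min\Big\{\mu^\star(Q-1)h,\ \ \kappa h+\frac{\mu^\star}{B}\sqrt{dh}\Big\}.$$

### 4.1 Problem-dependent Upper Bound

From now on, set $\tau=\min\{T,L\ln T/g_{\min}\}$ and
$$a_0=K\ln\tau,\qquad a=\chi\ln T+a_0,\qquad b=\chi\ln\tfrac1\delta+a_0,$$
$$\bar b=K\ln\tfrac T\delta,\qquad d=\min\{\bar b,Q^2(a+b)\}.$$

**Theorem 4.1 (Problem-dependent upper bound).** For every instance, every $T\ge\max\{L,3\}$ and every $\delta\in(0,1)$, PASTrim is $\delta$-safe and $\mathrm{Reg}(T)\lesssim\mathrm{Reg}_1+\mathrm{Reg}_2+\mathrm{Reg}_3$, where
$$\begin{aligned}\mathrm{Reg}_1&=aG,\\ \mathrm{Reg}_2&=|S^\star|\,\phi_d\big(b/(\Delta^{\rm v}_{S^\star})^2\big)+\sum_{i\notin S^\star}\phi_d\big(h_i(a,b)\big),\\ \mathrm{Reg}_3&=\sum_{i\in E}\phi_{\bar b}\big(h_i(a_0,\bar b)\big)+\mu^\star L.\end{aligned}$$

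On a fixed instance, $a_0$ and $\mathrm{Reg}_3$ are $O(\ln\ln T)$ uniformly in $\delta$, since $\phi_{\bar b}(h)\le\mu^\star Qh$ and $h_i(a_0,\bar b)\le a_0/g_{\min}^2$. The algorithm is $\{\delta_T\}$-consistent whenever $\ln(1/\delta_T)=o(T^c)$ for all $c>0$.

**Corollary 4.2 (Comparison).**

(i) For every instance, $T$, $\delta$ and $\chi$, the bound of Theorem 4.1 is at most an absolute constant times (1).

(ii) Let $\delta=T^{-\lambda}$ with $\lambda>0$, and let
$$H_0=\frac{(1+\lambda)K^2\ln T}{(\Delta^{\rm v}_{S^\star})^2}+K\sum_{i\in E}h_i\big(\ln T,(1+\lambda)\ln T\big),$$
which is, up to constants, the small-gap expression for $H$ in HTZ's Remark 4.2. For all large $T$,
$$\mathrm{Reg}(T)\lesssim\chi G\ln T+\frac{\chi\kappa}{K}H_0+\frac{L(\mu^\star)^2d}{\kappa B^2}.$$

Since $d\le\bar b$, the last term stays bounded as the gaps shrink.

### 4.2 Problem-dependent Lower Bound

We refine the path construction of Kveton et al. (2015) and HTZ. Let $\chi$ divide $K$, and let $L\ge2K$ be a multiple of $K$. Set $\sigma^2=1/4$ and $B=K/6$. Partition $E$ into paths $P_j$ of size $K$. The solutions are the subsets of single paths.

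Each path consists of $K/\chi$ clusters of $\chi$ items. Items in a cluster have identical returns, and distinct clusters are independent. Items of $P_j$ have the law on $\{0,\frac12,1\}$ with mean $\frac12-x_j/K$ and variance $\frac16+y_j/K$. We call this a *path instance* if
$$|x_j|\le\tfrac1{30},\quad 0<|y_j|\le\tfrac1{30},\quad x_1=0,\quad y_1<0,\quad \max\{x_j,y_j\}>0\ \ (j\ge2).$$
Then $S^\star=P_1$, $\Delta_{P_j}=x_j$ and $v_{P_j}-B=y_j$. Any mixture of safe suboptimal paths, unsafe suboptimal paths and unsafe better paths is allowed. Here $\kappa$ is of order $\mu^\star/K=1/2$.

**Theorem 4.3 (Problem-dependent lower bound).** Let $\delta_T\to0$ with $\ln(1/\delta_T)=o(T^c)$ for all $c>0$. On every path instance, every $\{\delta_T\}$-consistent algorithm satisfies, for all large $T$,
$$\mathrm{Reg}(T)\gtrsim\mathrm{Reg}_1+\mathrm{Reg}_2+\mathrm{Reg}_3.$$

Together with Theorem 4.1, this gives the following.

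**Corollary 4.4 (Tightness).** Under these conditions, PASTrim is asymptotically optimal on path instances up to a factor independent of $K$, $L$, $\chi$, the gaps and $\{\delta_T\}$.

## 5 Problem-independent Bound

**Theorem 5.1.** Suppose $T\ge\max\{L,3\}$ and $\Delta_S^{\rm v}\ge\Delta^{\rm v}>0$ for all $S$. With $b_1=K\ln T+\chi\ln(1/\delta)$, PASTrim satisfies
$$\mathrm{Reg}(T)\lesssim\sqrt{KLT\ln T}+L\ln(2K)\,\phi_{\bar b}\big(b_1/(\Delta^{\rm v})^2\big)+\mu^\star L.$$

The coefficient of $\ln(1/\delta)/(\Delta^{\rm v})^2$ is $\chi\kappa L\ln(2K)$. For independent items and $q\ge4$ this is at most $L\ln(2K)$, compared with $LK^2$ in HTZ's Theorem 5.1.

## 6 Proof Sketch of the Problem-dependent Upper Bound

For the analysis, let the algorithm continue for $T$ complete phases. Let $R_p$ be the expected regret of phase $p$ given the preceding history. Then $\mathrm{Reg}(T)\le\mathbb E\sum_{p\le T}R_p$.

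Lemma A.1 provides one random variable $Z\ge0$, with $\mathbb P(Z>z)\le e^{-z}$, such that all estimation errors on any solution $S$ are at most $r_S(Z)$. Call phase $p$ *good* if $Z\le z_p$, and *bad* otherwise. In a good phase the errors are at most $\rho_S$.

Put $\bar\beta_A=\sqrt{\ln(1/\delta)+\zeta}\,s_A$ and $\bar e_A=\bar\beta_A+(\hat v_A-B)^+$. The *price* $\Pi_p$ of a phase with target $A$ is $0$ if $A$ is certified. Otherwise it is
$$\Pi_p=\min\Big\{\mu^\star(Q-1),\ \kappa+\frac{\mu^\star}B\min\{\bar e_A,Qe_A\}\Big\}.$$

**Lemma 6.1 (Decomposition).** Algorithm 2 covers $A_p$ by at most $Q$ certified sets. Moreover, $R_p\le2\mu^\star K$ and $R_p\lesssim\Delta_{A_p}^++\Pi_p$.

The search is short, so its loose radii affect only lower-order terms. Let $F_0=a_0G+\sum_i\phi_{\bar b}(h_i(a_0,\bar b))$.

**Lemma 6.2 (Search).** If $p_0$ is good, then $\hat S=S^\star$ and $\gamma_S/2<g_S<3\gamma_S/2$ on $\mathcal C(S^\star)$. The sum of $R_p$ over good phases with $A_p\ne S^\star$ is $\lesssim(1+Z)F_0$ in the search, and $\lesssim F_0\ln T$ in the fallback.

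Each verification level only has to halve $w_{S\setminus\hat S}$. Its phases can therefore be charged to items whose counts have not yet quadrupled (Lemma A.3). This is why no factor $\ln K$ appears.

**Lemma 6.3 (Verification).** Suppose $Z\le\ln T$. If Step 4 accepts, then $\hat S=S^\star$. If $p_0$ is good, there is no fallback, and the sum of $R_p$ over Step 3(b) is $\lesssim aG+(1+Z)\sum_{i\notin S^\star}\phi_d(h_i(a,b))$.

**Lemma 6.4 (The optimal solution).** Suppose $Z\le\ln T$. The sum of $R_p$ over all $p>L$ with $A_p=S^\star$ is $\lesssim(1+Z)|S^\star|\phi_d(b/(\Delta^{\rm v}_{S^\star})^2)$.

Since $\mathbb EZ\le1$ and bad phases are rare, these lemmas give the theorem.

# Appendices

App. A contains the concentration and counting lemmas. App. B proves the upper bounds and App. C the lower bound. App. D proves Corollary 4.2. App. E discusses computation and limitations.

## A Auxiliary Results

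We use the following elementary facts throughout:
$$1\le\zeta\lesssim\ln\tau\le\ln T,\qquad \ell\lesssim a\lesssim K\ln T\le\bar b,\qquad z_p+\zeta\lesssim\ln T.$$
Since $s_S\le\sqrt{Kw_S}$,
$$\beta_S\lesssim\sqrt{bw_S},\qquad \beta_S\le\bar\beta_S\le\sqrt K\beta_S,\qquad \bar\beta_S\lesssim\sqrt{\bar b/K}\,s_S\le\sqrt{\bar bw_S}.\tag{2}$$
For any subscript and any $t\ge1$, we have $\sqrt t\,\phi(h)\le\phi(th)\le t\phi(h)$. Consequently, with the sum taken over any doubling sequence,
$$\sum_{h\le\bar h}\phi(h)\le4\phi(\bar h),\qquad \frac{\phi(h)}h\le\frac{\phi(\bar h)}{\sqrt{h\bar h}}\quad(h\le\bar h).\tag{3}$$

**Lemma A.1.** There is a random variable $Z\ge0$ with $\mathbb P(Z>z)\le e^{-z}$ for all $z\ge0$ such that, after each of the phases $L,\dots,T$, every solution satisfies
$$\max\{|\hat\mu_S-\mu_S|,|\hat v_S-v_S|\}\le r_S(Z).$$

*Proof.* Let $u_i\in[-1,1]$ be the error of either unclipped average. Clipping can only reduce the error. Let $\Theta=\{\pm2^{-j}:0\le j\le J\}$, so that $e^\zeta=3L|\Theta|$.

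Fix a nonempty set $I$ of mutually independent items and $\theta\in\Theta^I$. Given the past and the cover, the new records of the items in $I\cap A_p$ are independent and lie in $[0,1]$. By Hoeffding's lemma,
$$\exp\sum_{i\in I}N_i(4\theta_iu_i-2\theta_i^2)$$
is a supermartingale starting at $1$. By Ville's inequality, its exponent ever exceeds $z+|I|\zeta$ with probability at most $e^{-z-|I|\zeta}$. A union bound over $I$, $\theta$ and the two kinds of record gives total probability at most $2e^{-z}\sum_{k\ge1}3^{-k}=e^{-z}$.

Suppose none of these events occurs. If $|u_i|\ge2^{-J}$, choose $\theta_i$ with $\theta_i/u_i\in(\frac12,1]$, which gives $4\theta_iu_i-2\theta_i^2\ge u_i^2$. Every other item has $N_iu_i^2\le1\le\zeta$. Applying the exponent bound to the items of the first kind yields $\sum_{i\in I}N_iu_i^2\le z+|I|\zeta$.

Let $Z$ be the least $z\ge0$ for which this last inequality holds for all such $I$, all phases and both records. Singletons give $\sum_{i\in S}|u_i|\le\sqrt{Z+\zeta}\,s_S$. Adding over the groups of $S$ gives $\sum_{i\in S}N_iu_i^2\le\chi Z+K\zeta$, and Cauchy–Schwarz gives the other radius. ∎

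In the next two lemmas, $p$ ranges over some collection of phases after initialization, $\emptyset\ne D_p\subseteq A_p$, and $f_p,\lambda_i\ge0$. The first lemma is a form of the amortization argument of Wang and Chen (2017).

**Lemma A.2.** If $s_{D_p}\ge1/\xi_i>0$ and $f_p\le\lambda_is_{D_p}$ whenever $i\in D_p$, then $\sum_pf_p\le8K\sum_i\lambda_i\xi_i$.

*Proof.* Items with $N_i>4K^2\xi_i^2$ contribute at most half of $s_{D_p}$. Hence
$$f_p\le2\sum_{i\in D_p}\lambda_iN_i^{-1/2}\,\mathbf 1\{N_i\le4K^2\xi_i^2\}.$$
Each item appears at most once with each count, and $\sum_{n\le x}n^{-1/2}\le2\sqrt x$. ∎

**Lemma A.3.** Suppose each $D_p$ has $w_{D_p}\le2/h$ before the first phase of the collection, and $w_{D_p}>1/h$ at the start of phase $p$. If $f_p\le\lambda_i$ whenever $i\in D_p$, then $\sum_pf_p\le6h\sum_i\lambda_i$.

*Proof.* Let $N_i^0$ be the counts before the first phase. Items with $N_i\ge4N_i^0$ contribute at most $1/(2h)$ to $w_{D_p}$. Hence
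$$f_p\le2h\sum_{i\in D_p}\frac{\lambda_i}{N_i}\,\mathbf 1\{N_i<4N_i^0\}.$$
Finally, $\sum_{n=N_i^0}^{4N_i^0-1}1/n\le3$. ∎

## B Proof of the Upper Bound

### B.1 Upper bound decomposition

*Proof of Lemma 6.1.* Write $A=A_p$. If $A$ is certified, then $R_p=2\Delta_A^+$. Otherwise $|A|>q$, so $Q\ge2$.

**Case 1: trimming.** We have $\hat v_A>B-\beta_A\ge7B/8$ and $0<\varepsilon\le e_A\le B/8$. The windows are at distance $\hat v_A/2-\varepsilon\ge5B/16$, whereas each arc has length at most $\sigma^2\le B/4$. Thus $D_1\cap D_2=\emptyset$, and the two returned sets cover $A$.

For $D\in\{D_1,D_2\}$ we have $\hat v_D\ge\varepsilon$ and $\beta_{A\setminus D}\le\beta_A$. So $A\setminus D$ is certified.

Let $m=\min\{1,\mu^\star/\mu_A\}$. Since $\mu_{A\setminus D}\ge m(\mu_A-\mu_D)$,
$$(\mu^\star-\mu_{A\setminus D})^+\le\Delta_A^++m\mu_D.$$
Item $i$ lies in $D$ with probability at most $(\hat v_i+\varepsilon)/\hat v_A$. Therefore
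$$m\,\mathbb E\mu_D\le\min\Big\{\max_i\mu_i,\frac{\mu^\star\sigma^2}{\hat v_A}\Big\}+\frac{\mu^\star\varepsilon}{\hat v_A}\le\frac87\Big(\kappa+\frac{\mu^\star e_A}B\Big).$$
Also $e_A\le\min\{\bar e_A,Qe_A\}$ and $R_p\le4\mu^\star\le4\mu^\star(Q-1)$. This proves the claim in this case.

**Case 2: splitting into $n$ subsets.** All subsets are certified, and all but the last contain at least $q$ items. So $n\le Q\le2(Q-1)$ and $R_p\le2n\mu^\star$.

Each subset but the last, together with the next item, forms a set $U$ with $\hat v_U+\bar\beta_U>B$. Both terms are additive, and each item belongs to at most two such sets. Hence $(n-1)B\le2(\hat v_A+\bar\beta_A)$, which gives $n\le3+2\bar e_A/B$.

If $q\ge4$, then $\bar e_A\ge e_A>B/8$, and so $n\lesssim\min\{\bar e_A,Qe_A\}/B$. If $q\le3$, then $\kappa=\mu^\star$, and (2) gives $\bar e_A\le\sqrt Ke_A\le3Qe_A$. In both cases $R_p\lesssim\Pi_p$. ∎

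### B.2 Regret during the search

Define $g_S^A$ as $\hat g_S^A$ with true values in place of estimates. If $g_S^A>0$ on $\mathcal C(A)$, then $A$ is safe and no safe solution has a larger mean. Hence $A=S^\star$ and $g^A_S=g_S$.

*Proof of Lemma 6.2.* In a good phase, $|\hat g_S^A-g_S^A|\le\rho_S+\rho_A$. If the test passes, this is less than $\gamma_S/2$, which proves the first statement.

**Step 1: optimism.** Consider a good search or fallback phase with target $A\ne S^\star$. The solution $S^\star$ is feasible in Step 2, and the objective increases strictly under inclusion. So $A\not\subseteq S^\star$. Cancelling the common items in the comparison of $A$ with $S^\star$, and using the feasibility of $A$, we obtain
$$\Delta_A\le4\rho_{A\setminus S^\star},\qquad v_A-B\le4\rho_A,\qquad g_A\le4\rho_A.\tag{4}$$

**Step 2: length of the search.** We claim that $\rho_A\ge g_{\min}/18$ in every good phase whose test fails. For $A\ne S^\star$ this follows from (4).

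Let $A=S^\star$, and suppose the test fails at $S$. If $S=A$, then $g_S\le5\rho_A$. Otherwise $S$ is infeasible or has objective at most that of $A$. Either way,
$$3\rho_S-3\rho_A\le\hat g_S^A\le2(\rho_S+\rho_A).$$
Thus $\rho_S\le5\rho_A$, and $g_S\le3(\rho_S+\rho_A)\le18\rho_A$. The claim follows.

Each such phase therefore increments a count $N_i\lesssim K^2\ln T/g_{\min}^2$. Bad phases satisfy $p<e^{Z/7}$. Hence every search phase has
$$p\le\min\{T,\ L+e^{Z/7}+CLK^2\ln T/g_{\min}^2\}.$$
It follows that $z_p+\zeta\lesssim(1+Z)\ln\tau$ throughout the search.

**Step 3: regret due to suboptimality.** Consider the good phases with target $A\ne S^\star$, either in the search or in the fallback. Let $z\lesssim\ln T$ be the largest value of $z_p+\zeta$ among them. We apply Lemma A.2 with $f_p=\Delta_A$.

For safe targets take $D_p=A\setminus S^\star$, $\lambda_i=4\sqrt z$ and $\xi_i=\lambda_i/\Delta_i$. For unsafe suboptimal targets and $i\in A$, (4) gives
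$$\Delta_i'\le\Delta_A\le\sqrt{c_i}\,g_A\le4\sqrt{c_iz}\,s_A.$$
So we may take $D_p=A$, $\lambda_i=4\sqrt{c_iz}$ and $\xi_i=\lambda_i/\Delta_i'$. Together these give $\sum_p\Delta_{A_p}^+\lesssim KzG$.

**Step 4: regret due to safeness-checking.** Suppose in addition that $A$ is not certified, and put $h=K/s_A^2$. By (4), $h\le16Kz/g_A^2$. If $A$ is safe, then $\Delta_A^{\rm v}\le\rho_A+\bar\beta_A\lesssim\sqrt{\bar b/h}$. Hence $h\le\bar h_i:=Ch_i(Kz,\bar b)$ for every $i\in A$.

Feasibility gives $\bar e_A\le\bar\beta_A+3\rho_A\lesssim\sqrt{\bar b/h}$. By (3),
$$\Pi_p\lesssim\frac{\phi_{\bar b}(h)}h\le\frac{\phi_{\bar b}(\bar h_i)}{\sqrt{K\bar h_i}}\,s_A\qquad(i\in A).$$
Lemma A.2 with $D_p=A$ and $\xi_i=\sqrt{\bar h_i/K}$ gives $\sum_p\Pi_p\lesssim\sum_i\phi_{\bar b}(\bar h_i)$.

By Lemma 6.1, the total regret of these phases is $\lesssim\max\{1,z/\ln\tau\}F_0$. Use Step 2 for the search, and $z\lesssim\ln T$ for the fallback. ∎

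### B.3 Regret during verification and on the optimal solution

**Lemma B.1.** Suppose $Z\le\ln T$, and the target $A$ of phase $p$ satisfies $w_A\le3/h$ and $v_A-B\lesssim\sqrt{a/h}$. Then $\Pi_p\lesssim\phi_d(h)/h$. If $A$ is safe but not certified, then also $h\lesssim(1+Z)b/(\Delta^{\rm v}_A)^2$.

*Proof.* We have $\chi Z+K\zeta\lesssim\min\{a,(1+Z)b\}$. So $(\hat v_A-B)^+\lesssim\sqrt{a/h}$. By (2), $e_A\lesssim\sqrt{(a+b)/h}$ and $\bar e_A\lesssim\sqrt{\bar b/h}$. Thus $\min\{\bar e_A,Qe_A\}\lesssim\sqrt{d/h}$, which proves the first claim.

If $A$ is safe but not certified, then $\Delta_A^{\rm v}\le r_A(Z)+\beta_A\lesssim\sqrt{(1+Z)b/h}$. ∎

*Proof of Lemma 6.3.* **Step 1: the decision.** For $S\in\mathcal C(\hat S)$, put $H_S=256\ell/\gamma_S^2$. The set $\hat S$ is nonempty, because singletons are feasible in Step 2 and have positive objective. Hence $\gamma_S>2\rho_{\hat S}\ge2/\sqrt{p_0}$, and $H_S\le64\ell p_0$.

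After the largest level $h\le H_S$, both $w_S$ and $w_{\hat S}$ are at most $2/h\le4/H_S$. If there is no such level, both are at most $K<1/H_S$. So at Step 4,
$$|\hat g_S^{\hat S}-g_S^{\hat S}|\le2\sqrt{4\ell/H_S}=\gamma_S/4.$$
Acceptance therefore implies $g_S^{\hat S}>0$ on $\mathcal C(\hat S)$, and hence $\hat S=S^\star$. If $p_0$ is good, then $g_S>\gamma_S/2$ by Lemma 6.2, so Step 4 accepts if it is reached.

**Step 2: one level.** Let $p_0$ be good, so that $\hat S=S^\star$. Nothing is sampled at level $1/K$. A target $A$ of Step 3(b) at a later level $h$ also met the condition on $\gamma_A$ at level $h/2$. Hence $w_{A\setminus S^\star}\le2/h$ when level $h$ begins, and Lemma A.3 applies to this level with $D_p=A\setminus S^\star$. When $A$ is sampled,
$$1/h<w_A\le3/h,\qquad g_A\le\epsilon_h:=24\sqrt{\ell/h}.\tag{5}$$

**Step 3: regret due to suboptimality.** Take $f_p=\Delta_A$. For safe targets use $\lambda_i=\epsilon_h\mathbf 1\{\Delta_i\le\epsilon_h\}$. The total over all levels is
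$$\lesssim\sum_{i\notin S^\star}\ \sum_{h\le576\ell/\Delta_i^2}\sqrt{\ell h}\ \lesssim\ \sum_{i\notin S^\star}\frac\ell{\Delta_i}.$$
For unsafe suboptimal targets use $\lambda_i=\sqrt{c_i}\,\epsilon_h\mathbf 1\{\Delta_i'\le\sqrt{c_i}\,\epsilon_h\}$. The same calculation gives $\sum_ic_i\ell/\Delta_i'$. The two sums together are $\lesssim aG$.

**Step 4: regret due to safeness-checking.** By (5) and Lemma B.1, an uncertified target has $h\lesssim(1+Z)h_A(a,b)$ and $\Pi_p\lesssim\phi_d(h)/h$. Apply Lemma A.3 with $f_p=\Pi_p$ and
$$\lambda_i=C\,\frac{\phi_d(h)}h\,\mathbf 1\{h\le C(1+Z)h_i(a,b)\}\qquad(i\notin S^\star).$$
Summing over levels with (3) gives $\sum_p\Pi_p\lesssim(1+Z)\sum_{i\notin S^\star}\phi_d(h_i(a,b))$. ∎

*Proof of Lemma 6.4.* Let $k=|S^\star|$. In the $n$-th such phase, $w_{S^\star}\le k/n$. Apply Lemma B.1 with $h=n/k$. The price vanishes unless $h\le\bar h:=C(1+Z)b/(\Delta_{S^\star}^{\rm v})^2$. By (3), the prices sum to at most
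$$C\sum_{n\le k\bar h}\phi_d(\bar h)\sqrt{\frac k{n\bar h}}\le2Ck\,\phi_d(\bar h).$$
Since $\Delta_{S^\star}=0$, Lemma 6.1 finishes the proof. ∎

### B.4 Proofs of Theorems 4.1 and 5.1

*Proof of Theorem 4.1.* Only certified sets are played. All of them are safe when $Z\le\ln(1/\delta)$, so the policy is $\delta$-safe. This argument does not use uniqueness of $S^\star$.

The following four *exceptional* contributions to the regret total $O(\mu^\star L)$.

- Initialization costs at most $2\mu^\star L$.
- The event $Z>\ln T$ has probability at most $1/T$, so it costs at most $2\mu^\star K$.
- Phase $p$ is bad with probability at most $1/(p^7\ln T)$. Bad search and fallback phases therefore cost $O(\mu^\star K)$.
- Each verification phase increments a count that is below $Kh\le64K\ell p_0$. So verification lasts at most $64LK\ell p_0$ phases and costs $\lesssim\mu^\star p_0^5\ln T$, because $K\le L<p_0$. Verification with a bad $p_0$ thus costs $\lesssim\mu^\star\sum_pp^{-2}$ in expectation.

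By Lemmas 6.2 and 6.3, every remaining phase is of one of three types:

1. a phase with target $S^\star$;
2. a good search or fallback phase with another target;
3. a phase of Step 3(b) with $p_0$ good.

Excluding good fallback phases of type 2, Lemmas 6.2–6.4 bound the sum by $C(1+Z)(\mathrm{Reg}_1+\mathrm{Reg}_2+F_0)$, and $\mathbb EZ\le1$.

When $Z\le\ln T$, a fallback requires a bad $p_0$, and hence $Z>\ln\ln T$. This has probability at most $1/\ln T$, so the excluded phases contribute $O(F_0)$. Finally, $F_0\le\mathrm{Reg}_1+\mathrm{Reg}_3$. ∎

*Proof of Theorem 5.1.* Discard the exceptional contributions as above.

**Regret due to suboptimality.** The final counts sum to at most $KT$. By (4), the gaps $\Delta_{A_p}^+$ in phases of type 2 sum to
$$\lesssim\sqrt{\ln T}\sum_i\sqrt{N_i}\le\sqrt{KLT\ln T}.$$
By Lemma A.3, level $h$ has at most $6Lh$ phases of type 3, each with gap at most $\epsilon_h$. Treating $h\le T/L$ and $h>T/L$ separately bounds their total by $O(\sqrt{\ell LT})$, and $\ell\lesssim K\ln T$.

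**Regret due to safeness-checking.** By (4) and (5), in all three types both $v_A-B$ and $r_A(Z)$ are $\lesssim\sqrt{Kw_A\ln T}$. An uncertified target therefore has $\Delta^{\rm v}\lesssim\sqrt{b_1w_A}$ and $\bar e_A\lesssim\sqrt{\bar bw_A}$. Group these phases by the power of two $h$ with $h/2<1/w_A\le h$. Then $h\lesssim b_1/(\Delta^{\rm v})^2$ and $\Pi_p\lesssim\phi_{\bar b}(h)/h$.

Since $w_A\ge1/h$,
$$\sum_{i\in A}\min\{1,h/N_i\}\,\mathbf 1\{N_i\le2Kh\}\ge\tfrac12.$$
Over all phases, each item contributes at most $\int_0^{2Kh}\min\{1,h/x\}\,dx=h(1+\ln2K)$ to the left side. The group thus has $O(Lh\ln2K)$ phases. Summing over $h$ with (3) completes the proof. ∎

## C Proof of the Lower Bound

### C.1 Preliminaries

The law on $\{0,\frac12,1\}$ with mean $\frac12+s$ and variance $\frac16+t$ has masses
$$\tfrac13+2(t+s^2)-s,\qquad\tfrac13-4(t+s^2),\qquad\tfrac13+2(t+s^2)+s.$$
For $|s|,|t|\le1/20$ these are at least $1/10$. Bounding KL divergence by chi-squared divergence, two such laws have KL divergence at most $C_0((s-s')^2+(t-t')^2)$, for an absolute constant $C_0$.

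A *visit* to $P_j$ is a play of a nonempty subset of $P_j$. The next lemma is the usual change of measure (see Garivier et al., 2019).

**Lemma C.1.** Let $\mathbb P'$ be obtained by replacing $(x_j,y_j)$ with $(x',y')$, where $|x'|,|y'|\le K/20$. Let $\mathcal E$ be an event determined without the returns of visits to $P_j$ after the $m$-th. Then
$$\mathbb P(\mathcal E)\ln\frac1{\mathbb P'(\mathcal E)}\le C_0m\,\frac{(x_j-x')^2+(y_j-y')^2}{\chi K}+\ln2.$$

*Proof.* Give each path an independent i.i.d. sequence of return vectors, and let its $n$-th visit read the $n$-th vector. Only $mK/\chi$ of the independent variables that determine $\mathcal E$ change law. Apply data processing, and use that the binary divergence satisfies $\mathrm{kl}(u,u')\ge u\ln(1/u')-\ln2$. ∎

In a path instance, every proper subset of a path is safe, with variance gap at least $\frac16-\frac1{30}=\frac2{15}$. A visit that omits $k\ge1$ items has regret at least $\frac k2-\frac1{30}\ge\frac k3$.

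### C.2 Proof of Theorem 4.3

Put $a'=\chi\ln T$, $b'=\chi\ln(1/\delta_T)$ and $c=1/(72C_0)$. Let $h^{(1)}=b'/y_1^2$, and let $h^{(j)}=h_{P_j}(a',b')$ for $j\ge2$. Each $h^{(j)}$ tends to infinity. Let $m_j=\lfloor cKh^{(j)}\rfloor$.

**Step 1: every path must be visited.** For $j\ge2$, write $g=g_{P_j}=\max\{x_j,y_j\}$ and $n_j=\lfloor cKa'/g^2\rfloor\ge m_j$. Use the alternative $(x',y')=(x_j-2g,\,y_j-2g)$. Under it, $P_j$ is the unique optimal safe solution and has mean at least $K/2+g$.

Let $\mathcal E$ be the event that $P_j$ is visited at most $n_j$ times and every play is safe for the *original* instance. On $\mathcal E$, the regret for the alternative is at least $(T-n_j)g$. Consistency gives $\mathbb P'(\mathcal E)\le T^{-1+o(1)}$, and Lemma C.1 gives $\mathbb P(\mathcal E)\le8C_0c+o(1)$.

So with probability at least $7/8-o(1)$, all plays are safe and $P_j$ receives at least $n_j$ visits. For $j=1$, consistency and Markov's inequality show that, with probability $1-o(1)$, all plays are safe and $P_1$ receives at least $T/2\ge m_1$ visits.

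**Step 2: early visits must omit items.** Let $\eta_j=\min\{\sqrt{b'/h^{(j)}},K/40\}$. Let $\mathcal E_j$ be the event that one of the first $m_j$ visits to $P_j$ omits fewer than $\max\{1,\eta_j\}$ items.

If $P_j$ is safe, then $h^{(j)}\le b'/y_j^2$, so $\eta_j\ge|y_j|$. Hence $\eta_j<|y_j|$ is possible only for an unsafe path. In that case $\mathcal E_j$ forces a play of the whole path, and $\mathbb P(\mathcal E_j)\le\delta_T$.

If $\eta_j\ge|y_j|$, keep $x_j$ and choose an irrational $y'\in[\eta_j,2\eta_j]$. Under this alternative no solution has variance exactly $B$. A safe subset of $P_j$ of size $k$ satisfies $k(\frac16+y'/K)<K/6$, so
$$K-k>\frac{6y'}{1+6y'/K}\ge\eta_j.$$
Thus $\mathbb P'(\mathcal E_j)\le\delta_T$. Since $|y'-y_j|\le3\eta_j$ and $m_j\eta_j^2\le cKb'$, Lemma C.1 gives $\mathbb P(\mathcal E_j)\le9C_0c+o(1)=1/8+o(1)$.

**Step 3: adding the costs.** For large $T$, with probability at least $1/2$, path $j$ receives $m_j$ visits that each cost at least $\max\{1,\eta_j\}/3$. If $j\ge2$ and $P_j$ is safe, it also receives $n_j$ visits that each cost at least $x_j$. Visits to different paths occupy different steps. With $\psi(h)=\min\{Kh,\,h+\sqrt{b'h}\}$, we obtain
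$$\mathrm{Reg}(T)\gtrsim M:=K\sum_j\psi(h^{(j)})+\sum_{j\ge2:\ P_j\text{ safe}}\frac{Ka'}{x_j}.$$
Each $j\ge2$ contributes at least $Ka'$, so $M\ge La'/2$.

**Step 4: comparison with Theorem 4.1.** Replacing $(a,b)$ by $(a',b')$ in $\mathrm{Reg}_1$ and in the arguments of $\phi_d$, and dropping $\mathrm{Reg}_3$, changes the bound by $O(\ln\ln T)=o(M)$.

The gaps of proper subsets computed in App. C.1 show that $h_i(a',b')=h^{(j)}$ for $i\in P_j$ and $j\ge2$. We also have $Q=2$, $\kappa\le5/2$, $\mu^\star/B=3$ and, for large $T$, $d\lesssim a'+b'$. Hence
$$\phi_d(h)\lesssim\min\{Kh,\ h+\sqrt{(a'+b')h}\}\lesssim\psi(h)+a'.$$
This gives $\mathrm{Reg}_2\lesssim M$.

An item of a safe path $j\ge2$ contributes $a'/x_j$ to $a'G$. An item of an unsafe path contributes at most $3a'+a'/g_{P_j}^2\lesssim h^{(j)}$. Items of $P_1$ contribute nothing. So $\mathrm{Reg}_1\lesssim M$ as well. ∎

## D Comparison with the Earlier Upper Bound

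*Proof of Corollary 4.2.* (i) Since $a\le2K\ln T$, we have $\mathrm{Reg}_1\lesssim KG\ln T$.

HTZ define $H=\sum_{r=1}^{Q-1}T_r'$ in their App. B.4, with confidence parameters $T^{-2}$, $T^{-2}$ and $\delta T^{-2}$. Put $\bar h_\star=\bar b/(\Delta_{S^\star}^{\rm v})^2$ and $\bar h_i=h_i(K\ln T,\bar b)$. Substituting those parameters into the four functions that make up $T'_r$, and bounding each two-case formula below by the smaller case, gives
$$T_r'\gtrsim|S^\star|\min\Big\{\bar h_\star,\frac{\bar b}{(r-1)^2B^2}\Big\}+\sum_{i\in E}\min\Big\{\bar h_i,\frac{\bar b}{(r-1)^2B^2}\Big\},$$
where the second entries are infinite for $r=1$.

For any $h>0$, counting the indices with $r-1\le\sqrt{\bar b/h}/B$ and using $\kappa\le\mu^\star$ gives
$$\mu^\star\sum_{r=1}^{Q-1}\min\Big\{h,\frac{\bar b}{(r-1)^2B^2}\Big\}\ge\frac12\phi_{\bar b}(h).$$
Since $a_0\le a\lesssim K\ln T$, $b\lesssim\bar b$ and $d\le\bar b$, it follows that $\mathrm{Reg}_2+\mathrm{Reg}_3\lesssim\mu^\star H+\mu^\star L$.

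(ii) By the AM–GM inequality, $\phi_d(h)\le2\kappa h+(\mu^\star)^2d/(\kappa B^2)$. For large $T$ we have $a\le2\chi\ln T$, $b\le\chi(1+\lambda)\ln T$ and $\mathrm{Reg}_3=o(\ln T)$. Substitute these into Theorem 4.1. ∎

## E Additional Discussions and Future Research

**Tightness.** Like HTZ's lower bound, Theorem 4.3 concerns a family of hard instances. We do not claim optimality on every instance. Radii that adapt to the item variances may give further gains when $q\ll K$. We also do not know whether the factor $\ln(2K)$ in Theorem 5.1 is needed.

**The definition of regret.** Our regret and the signed regret differ by at most $KT\delta$ for a $\delta$-safe policy. They coincide when no solution has mean above $\mu^\star$. Theorem 4.3 therefore also holds for signed regret if $T\delta_T=O(1)$ or if all $x_j\ge0$. Some such condition is needed: otherwise a policy could ignore safety with probability $\delta/2$ and collect negative regret of order $\delta T$.

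**Computation.** PASCombUCB maximizes a linear function over $\mathcal A_K$ under one linear constraint. PASTrim needs an oracle that allows two linear constraints, with coefficients of either sign, and calls it $O(1)$ times per phase and per level. In Step 3(b) it maximizes $w_{S\setminus\hat S}$ under the two constraints that bound $\gamma_S$. The tests in Steps 2 and 4 maximize the number of items outside the candidate over violating solutions. Whether one constraint suffices is open, and we have not evaluated the algorithm empirically.
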